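# Optimal Sampling Points for Regularized Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equation $\mathscr Ku=f$ of the first kind is to be solved from $n$ values of $f$ with independent normal errors. The solution lies in the unit ball of a Banach space $W$, the expected squared error is measured in a Banach space $G$, and the operators involved are compact. We ask whether it pays to choose each sampling point after seeing the earlier data. If $W$ has type 2 and $G$ has cotype 2, then for every operator and every $n$, a linear estimate based on random points drawn in advance is within a constant factor of the best sequential method. The constant depends only on the two spaces. If, in addition, $W$ is a Hilbert space, deterministic points obtained from a convex minimization problem suffice, with a factor that also depends on the signal-to-noise ratio. If both spaces are Hilbert spaces and every one-dimensional subproblem is asymptotically negligible, the factor tends to 1. Conversely, if the spaces are infinite-dimensional and $G$ or $W^*$ fails to have cotype $q$ for some $q>2$, there is an equation for which sequential sampling improves the rate of convergence by a power of $n$.

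**1. Introduction.** Suppose that the right-hand side of the integral equation

$$\mathscr Ku(x)=\int_0^1K(x,t)u(t)\,dt=f(x),\qquad x\in[0,1],$$

can be measured $n$ times, with results $d_i=f(x_i)+\varepsilon_i$, where the errors have variance $\sigma^2$. A regularized solution $u_{n\alpha}$ is obtained by minimizing

$$\frac1n\sum_{i=1}^n(\mathscr Ku(x_i)-d_i)^2+\alpha\|u\|_W^2\tag{1.1}$$

over a Hilbert space $W$. Let $\eta_x\in W$ represent the functional $u\mapsto\mathscr Ku(x)$. Suppose that the kernel $Q(x,y)=(\eta_x,\eta_y)_W$ is continuous, with nonincreasing positive eigenvalues $\lambda_i$ of order $i^{-2p}$ and orthonormal eigenfunctions $\phi_i$. Let $W_\mu$ be the Hilbert space with norm $\|u\|_\mu^2=\sum(\mathscr Ku,\phi_i)^2/\lambda_i^\mu$. Continuing the work of Wahba [24], Lukas [15] proved that if $u\in W_s$, then for a range of indices with $\mu<s\le\mu+2$, a suitable $\alpha$ gives

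$$E\|u_{n\alpha}-u\|_\mu^2=O\big(n^{-2p(s-\mu)/(2ps+1)}\big).\tag{1.2}$$

In this result the points are given, and they must form an accurate equal-weight quadrature rule. Often, however, the points are at the disposal of the experimenter (see [25, Chapter 12]). To know how accurately the equation can be solved, one must then decide where to put them, and whether the early data should be used to place the later ones. This paper treats both questions for an arbitrary operator.

Let $W$ and $G$ be Banach spaces, and let $\mathscr K:W\to C[0,1]$ and $S:W\to G$ be linear. We know that $\|u\|\le1$ and wish to estimate $Su$. Usually $S$ is an imbedding, which simply specifies the norm of the error. A ball of another radius is handled by rescaling $\sigma$.

A *method* may use a random element $\chi$ that is independent of the errors. It chooses $x_i$ as a measurable function of $\chi,d_1,\dots,d_{i-1}$, and it returns a measurable function $\hat y\in G$ of $\chi$ and $\mathbf d=(d_1,\dots,d_n)$. Its error is

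$$\sup_{\|u\|\le1}E\|\hat y-Su\|^2 .$$

We consider the infimum of the error over four classes:

- $e_n^{\rm seq}$, over all methods;
- $e_n^{\rm non}$, over the *nonsequential* methods, whose points depend on $\chi$ only;
- $e_n^{\rm lin}$, over the nonsequential methods for which $\hat y$ is linear in $\mathbf d$;
- $e_n^{\rm fix}$, over the linear nonsequential methods that do not use $\chi$.

Thus $e_n^{\rm seq}\le e_n^{\rm non}\le e_n^{\rm lin}\le e_n^{\rm fix}$.

The gaps between these numbers turn out to be governed by the geometry of the two spaces. Throughout, $g=(g_j)$ is a standard normal vector. A Banach space $X$ has *type* $r\in[1,2]$, respectively *cotype* $q\in[2,\infty)$, if there is a constant $c$ such that

$$E\Big\|\sum g_ju_j\Big\|^2\le c^2\Big(\sum\|u_j\|^r\Big)^{2/r},\quad\text{respectively}\quad\Big(\sum\|u_j\|^q\Big)^{2/q}\le c^2E\Big\|\sum g_ju_j\Big\|^2,$$

for all finite sequences in $X$. We write $c_W$ for the least type 2 constant of $W$, $c_G$ for the least cotype 2 constant of $G$, and $q(X)\in[2,\infty]$ for the infimum of the cotypes of $X$. In a Hilbert space both constants equal 1. The spaces $L^r$ and $W^{m,r}$ have type 2 for $2\le r<\infty$ and cotype 2 for $1\le r\le2$. For these facts and those in the next paragraph, see [4].

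Give $\mathbb R^m$ the Euclidean norm $|\cdot|$ and the standard basis $e_j$. For a linear map $T:\mathbb R^m\to G$, put

$$\gamma(T)^2=E\|Tg\|^2,\qquad\pi(T)^2=\sup\Big\{\sum_l\|Tz_l\|^2:\ \sum_lz_lz_l^T\le I\Big\}.\tag{1.3}$$

Both $\gamma$ and $\pi$ are norms, $\pi$ being the 2-summing norm. For any matrix $B$ we have $\gamma(TB)\le\gamma(T)\|B\|$ and $\pi(TB)\le\pi(T)\|B\|$. Consequently $\gamma(TB)$ and $\pi(TB)$ depend only on $BB^T$ and increase with it. By Pietsch's theorem there is a matrix $M\ge0$ with trace $\pi(T)^2$ such that $\|Tz\|^2\le z^TMz$ for all $z$. We have

$$\|T\|\le\gamma(T)\le\pi(T)\le c_G\gamma(T),\tag{1.4}$$

the last inequality holding when $G$ has cotype 2. If $G$ is a Hilbert space, both $\gamma$ and $\pi$ equal the Hilbert–Schmidt norm.

We can now define the criterion by which points will be chosen. As in the classical theory of design [13], the points are replaced by a probability measure $\xi$ on $[0,1]$. Let

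$$A_\xi(u,v)=\frac n{\sigma^2}\int\mathscr Ku\,\mathscr Kv\,d\xi .$$

For the empirical measure of $\mathbf x=(x_1,\dots,x_n)$ we write $A_{\mathbf x}$. Let $\mathscr U$ be the set of linear maps $U:\mathbb R^m\to W$, with $m$ arbitrary, such that $\sum_j\|Ue_j\|^2\le1$. For a nonnegative symmetric form $A$ on $W$, let $U^*AU$ be the matrix with entries $A(Ue_i,Ue_j)$. Define

$$\Psi(U,A)=\pi\big(SU(I+U^*AU)^{-1/2}\big)^2,\qquad J_n=\inf_\xi\ \sup_{U\in\mathscr U}\Psi(U,A_\xi).\tag{1.5}$$

If $G$ is a Hilbert space, $\Psi(U,A_{\mathbf x})$ is the Bayes risk for the prior $u=Ug$. We will often use the fact that

$$I+U^*AU\le c\,(I+U^*A'U)\quad\text{implies}\quad\Psi(U,A')\le c\,\Psi(U,A).\tag{1.6}$$

The main results are stated in Section 2. In Section 3 we bound the error of linear methods from above in terms of $\Psi$, and in Section 4 we bound the error of all sequential methods from below by the same quantity. In Section 5 we show that (1.5) is a convex problem and pass from a measure to $n$ points. Section 6 contains the equations for which sequential sampling is better.

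For exact data and deterministic methods, sequential choice gains at most a factor 2 in the norm of the error; see the survey [20]. It gains nothing for the average error under a Gaussian prior with normal errors [12]. Neither result covers a deterministic solution with random errors. Indeed, Plaskota [22] showed that sequential sampling can then be much better than deterministic points, because the errors can serve as random numbers. In general the proper comparison is therefore with randomized points.

For randomized methods with exact data, the question whether sequential choice can help was raised in [20], and Heinrich [9], [10] found examples in which it does. The general upper bounds of Novak [19] and of Krieg, Novak and Ullrich [14] chiefly concern the case in which every linear functional can be observed. For noisy values of $u$ itself, sequential lower bounds are known for the rate [2] and for the asymptotic constant [5]. For given points and a Euclidean error norm, Juditsky and Nemirovski [11] showed that linear estimates are optimal within a logarithmic factor over intersections of concentric ellipsoids. We know of no earlier bound on the gain by a constant that holds for an arbitrary operator $\mathscr K$, even when both spaces are Hilbert spaces.

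Several tools come from this literature. Truncated Gaussian priors are used in [8], [11] and [21], and a minimax principle for randomized methods is given in [16]. The pairing of type 2 with cotype 2 is that of Maurey's extension theorem [17]. Lemma 5.3 is the lower barrier argument of [1], in a dimension-free form of the kind developed in [3]. The two-stage scheme in Lemma 6.1 adapts Heinrich's scheme [10] to noisy data.

**2. Main Results.** The following assumptions are in force throughout.

*Assumptions.* 2.1. The errors $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known.

2.2. $W$ and $G$ are real separable Banach spaces, and $\mathscr K:W\to C[0,1]$ and $S:W\to G$ are compact linear operators with $S\ne0$.

If $W$ is a Hilbert space, compactness of $\mathscr K$ is equivalent to continuity of $Q$. In that case we put

$$\kappa=\max_xQ(x,x)/\sigma^2,$$

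which is the largest signal-to-noise ratio of one observation. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ with $C$ independent of $n$, $a_n\approx b_n$ if $a_n\lesssim b_n\lesssim a_n$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

THEOREM 2.1. *If $W$ has type 2 and $G$ has cotype 2, then for all $\mathscr K$, $S$, $\sigma$ and $n$,*

$$e_n^{\rm lin}\le40\,c_W^2c_G^2\,e_n^{\rm seq}.$$

*Proof.* This follows from (3.1) and Theorem 4.1. □

In a Hilbert space $W$, randomization can be dispensed with.

THEOREM 2.2. *Let $W$ be a Hilbert space and let $G$ have cotype 2. The function of $\xi$ minimized in* (1.5) *is convex, its infimum is attained, and for all $n$,*

$$\frac{J_n}{20c_G^2}\le e_n^{\rm seq}\le e_n^{\rm fix}\le(4+8\kappa)J_n .$$

*Proof.* Lemmas 5.1 and 5.2 give the first two statements and show that $J_n\le\sup_U\inf_{\mathbf x}\Psi(U,A_{\mathbf x})$. Theorem 4.1 then gives the lower bound.

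Apply Lemma 5.3 with $\theta=\frac12$ to a minimizing $\xi$. This gives points with $A_\xi\le2A_{\mathbf x}+4\kappa I$. Since $U^*U\le I$ for $U\in\mathscr U$,

$$I+U^*A_\xi U\le(2+4\kappa)(I+U^*A_{\mathbf x}U).$$

The upper bound follows from (1.6) and (3.2). □

For two Hilbert spaces we can usually say much more. Define

$$\omega(A)=\sup_{u\ne0}\frac{\|Su\|^2}{\|u\|^2+A(u,u)},\qquad\omega_n=\inf_\xi\omega(A_\xi).$$

This is (1.5) with the supremum restricted to $m=1$. Thus $0<\omega_n\le J_n$, and $\omega_n$ measures the hardest one-dimensional subproblem.

THEOREM 2.3. *Let $W$ and $G$ be Hilbert spaces. If $\omega_n/J_n\to0$, then*

$$e_n^{\rm seq}\sim e_n^{\rm fix}\sim J_n .$$

The proof is in Section 5. The theorem extends Pinsker's theorem [21] to freely and sequentially chosen points, and it requires no basis in which the operators are simultaneously diagonal. It applies to the setting of (1.2) as follows.

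COROLLARY 2.1. *Let $Q$ be continuous, with $\lambda_i\approx i^{-2p}$ and $\sum_{i\le m}\phi_i(x)^2\le Cm$ for all $x$ and $m$. Let $0\le\mu<s$ and $2ps>1$, and let $S$ be the imbedding of $W_s$ in $W_\mu$. Then*

$$e_n^{\rm seq}\sim e_n^{\rm fix}\approx n^{-2p(s-\mu)/(2ps+1)}.$$

*Proof.* Identify $u$ with $\mathscr Ku$, so that the functions $\lambda_i^{s/2}\phi_i$ form an orthonormal basis of $W_s$. The series $\sum\lambda_i^s\phi_i(x)^2$ converges uniformly because $2ps>1$, so Assumption 2.2 holds. Let $m$ be the least positive integer with $2Cn\lambda_{2m}^s/\sigma^2\le m$. Then $m\approx n^{1/(2ps+1)}$.

If $\xi$ is Lebesgue measure, then $A=A_\xi$ is diagonal with entries $n\lambda_i^s/\sigma^2$. For $U\in\mathscr U$, the operator $\Sigma=U(I+U^*AU)^{-1}U^*$ has trace at most 1 and satisfies $A^{1/2}\Sigma A^{1/2}\le I$. Hence

$$\Psi(U,A)=\sum_i\lambda_i^{s-\mu}\Sigma_{ii}\le\frac{\sigma^2}n\sum_{i\le m}\lambda_i^{-\mu}+\lambda_m^{s-\mu}\lesssim m^{-2p(s-\mu)}.$$

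For a lower bound, take $Ue_j=(\lambda_{2m}^s/m)^{1/2}\phi_{m+j}$, $1\le j\le m$. For every $\xi$ the trace of $U^*A_\xi U$ is at most $m$, so by Jensen's inequality the trace of $(I+U^*A_\xi U)^{-1}$ is at least $m/2$. Thus $\Psi(U,A_\xi)\ge\lambda_{2m}^s\lambda_m^{-\mu}/2$, and $J_n\approx m^{-2p(s-\mu)}$. Finally,

$$\omega_n\le\sup_i\frac{\lambda_i^{s-\mu}}{1+n\lambda_i^s/\sigma^2}\le\Big(\frac{\sigma^2}n\Big)^{(s-\mu)/s}=o(J_n),$$

and Theorem 2.3 applies. □

So, for instance, if the eigenfunctions are uniformly bounded, no choice of points improves the rate (1.2). Moreover, sequential sampling does not improve even the asymptotic constant attainable with fixed points.

The next result shows that the geometric hypotheses cannot be dropped.

THEOREM 2.4. *Let $W$ and $G$ be infinite-dimensional, and fix $\sigma>0$.*

(a) *If $q(G)>2$ or $q(W^*)>2$, there exist $\mathscr K$, $S$ and numbers $\beta_1>\beta_0>0$ such that*

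$$e_n^{\rm non}\gtrsim n^{-\beta_0},\qquad e_n^{\rm seq}\lesssim n^{-\beta_1}.\tag{2.1}$$

*The second rate is attained by sampling in two stages.*

(b) *Let $W=\{u\in W^{1,2}[0,1]:u(0)=0\}$ with norm $\|u'\|_{L^2}$, and let $S$ be the imbedding in $L^q[0,1]$, where $2<q<\infty$. Then* (2.1) *holds for some $\mathscr K$ and some $\beta_1>\beta_0>0$.*

(c) *If $W$ fails to have type $r$ for some $r<2$, then $e_n^{\rm non}/e_n^{\rm seq}$ is unbounded as $\mathscr K$, $S$ and $n$ vary.*

The proof is in Section 6. For the space $W$ of part (b) and the $L^q$ error with $1\le q\le2$, Theorem 2.2 shows that no such operator exists.

THEOREM 2.5. *If $W$ is a Hilbert space and $G$ has cotype $q$, then $e_n^{\rm fix}\le Cn^{1-2/q}e_n^{\rm seq}$, where $C$ depends only on $\kappa$ and the cotype $q$ constant of $G$.*

The proof is in Section 5. Together these results give two characterizations.

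COROLLARY 2.2. (a) *Let $W=L^r[0,1]$ and $G=L^q[0,1]$, where $1\le r,q\le\infty$ and $L^\infty$ is replaced by $C[0,1]$. The ratio $e_n^{\rm non}/e_n^{\rm seq}$ is bounded over all $\mathscr K$, $S$ and $n$ if and only if $q\le2\le r<\infty$.*

(b) *Let $W$ be a Hilbert space, and let $W$ and $G$ be infinite-dimensional. There exist $\mathscr K$, $S$ and $\beta>0$ with $e_n^{\rm fix}/e_n^{\rm seq}\gtrsim n^\beta$ if and only if $q(G)>2$.*

*Proof.* (a) Sufficiency is Theorem 2.1. If $q>2$ then $q(G)>2$, and if $r<2$ then $q(W^*)>2$, so Theorem 2.4(a) applies. The space $C[0,1]$ has no type greater than 1, so for $r=\infty$ Theorem 2.4(c) applies.

(b) Use Theorem 2.4(a) if $q(G)>2$, and Theorem 2.5 with $q$ close to 2 if $q(G)=2$. □

We do not decide whether the gain can be bounded for a space that misses type 2 or cotype 2 but has all types below 2 or all cotypes above 2. Nor are the exponents in Theorems 2.4 and 2.5 claimed to be best possible.

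**3. Estimates for Linear Methods.** Given $\mathbf x$, let $Xu=(\mathscr Ku(x_i))_{i\le n}$. For a linear map $L:\mathbb R^n\to G$, put

$$\rho(u)=\|Su-LXu\|^2+\sigma^2\pi(L)^2 .$$

By (1.4), $E\|L\mathbf d-Su\|^2\le2\rho(u)$. If $G$ is a Hilbert space, the left side equals $\rho(u)$. By Pietsch's theorem, both statements remain true for errors that are merely uncorrelated with mean 0 and variance $\sigma^2$, as in [15].

The methods we use are built from regularized solutions. For $U\in\mathscr U$, let $\hat z$ minimize $|XUz-\mathbf d|^2+\sigma^2|z|^2$, and put $L_U\mathbf d=SU\hat z$. This is (1.1) with a penalty determined by $U$.

LEMMA 3.1. *Let $u_1,\dots,u_m$ lie in the unit ball of $W$, let $t_j\ge0$ have sum 1, and let $Ue_j=t_j^{1/2}u_j$. Then for $L=L_U$,*

$$\sum_jt_j\rho(u_j)\le\Psi(U,A_{\mathbf x}).$$

*Proof.* Let $C=(I+U^*A_{\mathbf x}U)^{-1}$ and $B=\sigma^{-2}C(XU)^T$. Then $L=SUB$, and

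$$I-BXU=C,\qquad C^2+\sigma^2BB^T=C .$$

The first identity gives $\sum t_j\|Su_j-LXu_j\|^2=\sum\|SUCe_j\|^2$. Let $z_l\in\mathbb R^n$ satisfy $\sum z_lz_l^T\le I$. By the second identity, the sum of $vv^T$ over all the vectors $v=Ce_j$ and $v=\sigma Bz_l$ is at most $C$. Hence, by (1.3),

$$\sum_j\|SUCe_j\|^2+\sigma^2\sum_l\|Lz_l\|^2\le\pi(SUC^{1/2})^2 .$$

Now take the supremum over $(z_l)$. □

THEOREM 3.1. *We have*

$$e_n^{\rm lin}\le2\sup_{U\in\mathscr U}\inf_{\mathbf x}\Psi(U,A_{\mathbf x}),\tag{3.1}$$

*and, for every $\mathbf x$,*

$$e_n^{\rm fix}\le2\sup_{U\in\mathscr U}\Psi(U,A_{\mathbf x}).\tag{3.2}$$

*If $G$ is a Hilbert space, the factors 2 may be omitted.*

*Proof.* Let $\mathscr D$ be a nonempty subset of $[0,1]^n$, and let $v=\sup_U\inf_{\mathbf x\in\mathscr D}\Psi(U,A_{\mathbf x})$. Let $\mathscr R$ be the convex hull of the functions $\rho$ belonging to pairs $(\mathbf x,L_U)$ with $\mathbf x\in\mathscr D$, $U\in\mathscr U$ and $\sigma\pi(L_U)\le\|S\|$. The choice $L_0=0$ is included.

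For these pairs $\|L_U\|\le\|S\|/\sigma$. The functions in $\mathscr R$ therefore have a common Lipschitz constant on the unit ball with respect to the seminorm $\|Su\|+\|\mathscr Ku\|_\infty$. By Assumption 2.2 the ball is totally bounded in this seminorm. So, given $\delta>0$, there are $u_1,\dots,u_m$ in the ball such that

$$\sup_{\|u\|\le1}\rho(u)\le\max_j\rho(u_j)+\delta,\qquad\rho\in\mathscr R .$$

By the separation theorem in $\mathbb R^m$,

$$\inf_{\rho\in\mathscr R}\max_j\rho(u_j)=\max_t\inf_{\rho\in\mathscr R}\sum_jt_j\rho(u_j),$$

where $t$ ranges over the probability vectors. The right side is at most $v$ by Lemma 3.1. (If the map $L_U$ of that lemma has $\sigma\pi(L_U)>\|S\|$, then $L=0$ gives a smaller sum.) Hence some $\rho\in\mathscr R$ is at most $v+2\delta$ on the ball.

This $\rho$ is a convex combination of the functions belonging to finitely many pairs $(\mathbf x,L)$. Choosing a pair at random with the same weights gives a method with error at most $2(v+2\delta)$. With $\mathscr D=[0,1]^n$ this proves (3.1). If $\mathscr D=\{\mathbf x\}$, we may instead average the maps $L$, because $\rho(u)$ is convex in $L$. This proves (3.2). □

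**4. Estimate for Sequential Methods.** Under a Gaussian prior, the posterior covariance depends on the data only through the points used. The prior is not supported by the unit ball, however, and an arbitrary method may behave badly outside the ball. The following inequality deals with this.

For $a\in G$ and $T:\mathbb R^m\to G$, let $Z=\|a+Tg\|$. Then

$$EZ^2\ge\gamma(T)^2,\qquad EZ^4\le5(EZ^2)^2 .\tag{4.1}$$

The first inequality follows from convexity and the symmetry of $g$. For the second, the Gaussian Poincaré inequality gives $\operatorname{Var}Z^2\le4\|T\|^2EZ^2$, and $\|T\|^2\le\gamma(T)^2\le EZ^2$. The same inequalities hold in any Banach space.

LEMMA 4.1. *For $U\in\mathscr U$ and $0<t\le1$,*

$$e_n^{\rm seq}\ge t^2\Big(1-\sqrt{5P(t\|Ug\|>1)}\Big)\inf_{\mathbf x}\gamma\big(SU(I+U^*A_{\mathbf x}U)^{-1/2}\big)^2 .$$

*Proof.* Denote the infimum by $\Gamma$; we may assume that $\Gamma>0$. Take any method, and let $u=tUg$, with $g$ independent of $\chi$ and of the errors. Given $\chi$ and $g$, the density of $\mathbf d$ is a constant multiple of

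$$\exp\Big(-\frac1{2\sigma^2}\sum_i\big(d_i-t\,\mathscr KUg(x_i)\big)^2\Big),$$

where each $x_i$ is a function of $\chi$ and $\mathbf d$ alone. Hence, given $\chi$ and $\mathbf d$, the vector $g$ is normal with covariance

$$(I+t^2U^*A_{\mathbf x}U)^{-1}\ge(I+U^*A_{\mathbf x}U)^{-1}.$$

Let $Z=\|\hat y-Su\|$ and $Y=Z^2/E(Z^2\mid\chi,\mathbf d)$. Applying (4.1) conditionally, we get $E(Z^2\mid\chi,\mathbf d)\ge t^2\Gamma$ and $EY^2\le5$, while $EY=1$. The error of the method is at least

$$E\big(Z^2\,1_{\|u\|\le1}\big)\ge t^2\Gamma\,E\big(Y1_{\|u\|\le1}\big)\ge t^2\Gamma\Big(1-\sqrt{5P(\|u\|>1)}\Big),$$

by the Cauchy–Schwarz inequality. □

THEOREM 4.1. *Let $W$ have type 2. Suppose that $\pi(T)\le c\,\gamma(T)$ for every $T$ whose range lies in the range of $S$; if $G$ has cotype 2, this holds with $c=c_G$. Then*

$$\sup_{U\in\mathscr U}\inf_{\mathbf x}\Psi(U,A_{\mathbf x})\le20\,c_W^2c^2\,e_n^{\rm seq}.$$

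*Proof.* For $U\in\mathscr U$ we have $E\|Ug\|^2\le c_W^2$. By (4.1) and Markov's inequality, $P(t\|Ug\|>1)\le5t^4c_W^4$. Take $t^2=1/(10c_W^2)$ in Lemma 4.1. The factor in parentheses is then at least $\frac12$. □

**5. Choice of the Points.** We first show that $\Psi$ is a saddle function, whatever the norms of $W$ and $G$.

LEMMA 5.1. *For each $U$, the function $\Psi(U,A)$ is convex in $A$.*

*Proof.* Let $T=SU$. It suffices to show that $\pi(TP^{-1/2})$ is convex on the positive definite matrices $P$. Given $P_0$ and $P_1$, choose an invertible $B$ such that $D_0=B^TP_0B$ and $D_1=B^TP_1B$ are diagonal. Let $P_\theta=(1-\theta)P_0+\theta P_1$ and $D_\theta=B^TP_\theta B$. Since $P_\theta^{-1}=BD_\theta^{-1}B^T$, we have $\pi(TP_\theta^{-1/2})=\pi(TBD_\theta^{-1/2})$. The function $t^{-1/2}$ is convex, so entry by entry

$$D_\theta^{-1/2}\le(1-\theta)D_0^{-1/2}+\theta D_1^{-1/2}.$$

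The left side is therefore the right side multiplied by a diagonal contraction. By the triangle inequality,

$$\pi(TBD_\theta^{-1/2})\le(1-\theta)\pi(TBD_0^{-1/2})+\theta\,\pi(TBD_1^{-1/2}).\qquad\square$$

LEMMA 5.2. *The infimum in* (1.5) *is attained, and $J_n=\sup_U\min_\xi\Psi(U,A_\xi)$.*

*Proof.* By (1.3), $\Psi(U,A)$ is the supremum of $\sum_l\|SUZe_l\|^2$ over the matrices $Z$ such that

$$|Zc|^2+A(UZc,UZc)\le|c|^2\quad\text{for all }c.\tag{5.1}$$

Let $U_0,U_1\in\mathscr U$ and $0\le\theta\le1$. Define $U\in\mathscr U$ by $U(z_0,z_1)=(1-\theta)^{1/2}U_0z_0+\theta^{1/2}U_1z_1$. By the Cauchy–Schwarz inequality,

$$A\big(U(z_0,z_1),U(z_0,z_1)\big)\le A(U_0z_0,U_0z_0)+A(U_1z_1,U_1z_1).$$

So if $Z_0$ and $Z_1$ satisfy (5.1) for $U_0$ and $U_1$, their block diagonal sum satisfies it for $U$. Therefore

$$\Psi(U,A)\ge(1-\theta)\Psi(U_0,A)+\theta\,\Psi(U_1,A)\quad\text{for all }A.$$

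The probability measures on $[0,1]$ form a weakly compact convex set, on which $\Psi(U,A_\xi)$ is continuous and, by Lemma 5.1, convex. These are the hypotheses of Fan's minimax theorem [6], which gives the result. □

In the rest of this section $W$ is a Hilbert space, and forms on $W$ are identified with operators.

LEMMA 5.3. *For every $\xi$, $n$ and $0<\theta<1$ there are points $x_1,\dots,x_n$, not necessarily distinct, such that*

$$(1-\theta)A_\xi\le A_{\mathbf x}+(\kappa/\theta)I .$$

*Proof.* We may assume that $\kappa>0$. Let $v_x=\eta_x/\sigma$ and $B=A_\xi/n=\int v_x\otimes v_x\,d\xi$, so that $\operatorname{tr}B\le\kappa$. For a positive invertible operator $R$, put $\Phi(R)=\operatorname{tr}BR^{-1}$. The operator $R_0=(\kappa/\theta)I$ has $\Phi(R_0)\le\theta$.

Suppose that $\Phi(R)\le\theta$, and let $t_i\le\theta$ be the eigenvalues of $R^{-1/2}BR^{-1/2}$. Then $R'=R-(1-\theta)B$ is positive and invertible, and the corresponding eigenvalues for $R'$ are $t_i'=t_i/(1-(1-\theta)t_i)$. Hence

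$$\Phi(R')-\Phi(R)\le(1-\theta)\sum t_i'^2,\qquad1+\Phi(R')\le\frac1{1-\theta}.$$

By the Sherman–Morrison formula,

$$\Phi(R')-\Phi(R'+v_x\otimes v_x)=\frac{(R'^{-1}BR'^{-1}v_x,v_x)}{1+(R'^{-1}v_x,v_x)} .$$

The integrals of the numerator and denominator with respect to $\xi$ are $\sum t_i'^2$ and $1+\Phi(R')$. So for some $x$ the quotient is at least $(1-\theta)\sum t_i'^2$, and then $\Phi(R'+v_x\otimes v_x)\le\Phi(R)\le\theta$.

Starting from $R_0$ and taking $n$ such steps, we reach the positive operator $R_0-(1-\theta)A_\xi+A_{\mathbf x}$. □

LEMMA 5.4. *Let $G$ also be a Hilbert space. For every $U\in\mathscr U$ and every positive integer $N$ there is $U'\in\mathscr U$ with $\|U'\|^2\le1/N$ such that, for all $A$,*

$$\Psi(U,A)\le\Psi(U',A)+N\omega(A).$$

*Proof.* After an orthogonal change of coordinates in $\mathbb R^m$, the vectors $Ue_j$ are orthogonal with nonincreasing norms. Let $U'$ be the restriction of $U$ to the span $F$ of the $e_j$ with $j>N$ (or $U'=0$ if $m\le N$). Then $\|U'\|^2\le1/N$.

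We have $\Psi(U,A)=\sum_l\|SUz_l\|^2$ for any basis $(z_l)$ that is orthonormal for the quadratic form $|z|^2+A(Uz,Uz)$. Choose such a basis containing a basis of $F$. The vectors in $F$ contribute $\Psi(U',A)$. There are at most $N$ others, and each contributes at most $\omega(A)$ because $\|Uz\|\le|z|$. □

*Proof of Theorem 2.3.* Fix $0<\theta<1$ and $N>10/\theta^2$. For each $n$ choose a measure $\zeta$ with $\omega(A_\zeta)\le2\omega_n$, and for any $\xi$ put $\xi'=(1-\theta)\xi+\theta\zeta$. Then $\omega(A_{\xi'})\le2\omega_n/\theta$. By Lemma 5.4 and (1.6),

$$\Psi(U,A_{\xi'})\le\frac{\Psi(U',A_\xi)}{1-\theta}+\frac{2N\omega_n}\theta .$$

Lemma 5.2 now gives

$$\sup_U\min_\xi\Psi(U',A_\xi)\ge(1-\theta)(J_n-2N\omega_n/\theta).$$

The variable $\|U'g\|^2$ has mean at most 1 and variance at most $2/N$. It therefore exceeds $1/(1-\theta)$ with probability at most $2/(N\theta^2)$. Lemma 4.1, applied to $U'$ with $t^2=1-\theta$, yields

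$$e_n^{\rm seq}\ge(1-\theta)^2\Big(1-\frac{\sqrt{10/N}}\theta\Big)\Big(J_n-\frac{2N\omega_n}\theta\Big).\tag{5.2}$$

For the upper bound, let $\xi$ minimize (1.5), and let $\mathbf x$ be given by Lemma 5.3 for $\xi'$. Then

$$(1-\theta)(I+A_{\xi'})\le(1+\kappa/\theta)(I+A_{\mathbf x}),$$

so $\omega(A_{\mathbf x})\le C\omega_n$, with $C$ depending only on $\theta$ and $\kappa$. Also, since $\|U'\|^2\le1/N$,

$$(1-\theta)^2(I+U'^*A_\xi U')\le\Big(1+\frac\kappa{\theta N}\Big)(I+U'^*A_{\mathbf x}U').$$

By Theorem 3.1, Lemma 5.4 and (1.6),

$$e_n^{\rm fix}\le(1-\theta)^{-2}\Big(1+\frac\kappa{\theta N}\Big)J_n+CN\omega_n .\tag{5.3}$$

Divide (5.2) and (5.3) by $J_n$. Let $n\to\infty$, then $N\to\infty$, and finally $\theta\to0$. □

*Proof of Theorem 2.5.* Take a method with error $e$, and let $A_0$ be the expectation of $A_{\mathbf x}$ when $u=0$. Its trace is at most $\kappa n$. Let $P$ be the spectral projection of $A_0$ for the eigenvalues greater than 1, so that $P$ has rank $D\le\kappa n$.

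Suppose that $\|u\|\le1$ and $Pu=0$. By the chain rule, the Kullback–Leibler divergence of the law of $(\chi,\mathbf d)$ under 0 relative to its law under $u$ is $A_0(u,u)/2\le\frac12$. By Pinsker's inequality, the total variation distance between these laws is at most $\frac12$. Integrating $\|\hat y\|^2+\|\hat y-Su\|^2\ge\|Su\|^2/2$ against their minimum gives $2e\ge\|Su\|^2/4$. Thus $\|S-SP\|^2\le8e$, and the same method estimates $SPu$ with error at most $(1+\sqrt8)^2e\le15e$.

If $T$ has rank at most $D$, restricting (1.3) to $D$ vectors reduces $\pi(T)$ by at most a factor 2 [23]. Let $c_q$ be the cotype $q$ constant of $G$. Hölder's inequality then gives

$$\pi(T)^2\le4D^{1-2/q}c_q^2\,\gamma(T)^2 .$$

The proof of Theorem 2.2 uses cotype only through Theorem 4.1. It therefore applies to $SP$ with $4D^{1-2/q}c_q^2$ in place of $c_G^2$, and shows that the number $e_n^{\rm fix}$ for $SP$ is at most $Cn^{1-2/q}e$. The number $e_n^{\rm fix}$ for $S$ is at most twice this plus $16e$. □

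**6. Equations for Which Sequential Sampling Is Better.** The examples rest on the fact that it costs much less to find the large blocks of a vector than to estimate all of its blocks.

Let $k$ be a power of 16. Let $Y_k$ be the space of vectors $w=(w_1,\dots,w_k)$ with blocks $w_i\in\mathbb R^k$, and put $\|w\|_q=(\sum|w_i|^q)^{1/q}$. Let $V_k$ consist of the coordinate vectors of $\mathbb R^k$ and the vectors with all entries $\pm k^{-1/2}$. Given a positive integer $h$, a *reading* of $w$ is an observation

$$t\,\sigma h^{-1/2}v^Tw_i+\varepsilon,\qquad0\le t\le1,\quad v\in V_k,\quad1\le i\le k .$$

From $ah$ readings with $t=1$ we obtain $v^Tw_i$ with a normal error of variance $1/a$.

LEMMA 6.1. *Let $1\le r\le2\le q<\infty$ with $r<q$, and put $\delta=(1-r/q)/4$.*

(a) *There is a two-stage method with at most $2hk^{5/2}$ readings such that $E\|\hat w-w\|_q^2\le Ck^{-\delta}$ for $\|w\|_r\le1$. Here $C$ depends only on $r$ and $q$.*

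(b) *With $N\ge k^2$ fixed readings one can achieve $E\|\hat w-w\|_q^2\le2hk^4/N$.*

(c) *Let $T:Y_k\to G$ be linear with $\|Tw\|\ge\|w\|_q$, and let $0<c\le1$. For every nonsequential method with at most $hk^3/4$ readings, there is $w$ with $\|w\|_r=c$ and*

$$E\min\{\|\hat y-Tw\|^2,c^2\}\ge c^2/4 .$$

*Proof.* (a) Put $\tau=k^{-1/8}$. For each block, draw $k^{1/4}$ independent vectors $v$ with random entries $\pm k^{-1/2}$, and spend $hk^{5/4}$ readings on each. This takes $hk^{5/2}$ readings in all. After multiplication by $k^{1/2}$, each resulting estimate is a random signed sum of the entries of $w_i$ plus an independent $N(0,\tau^2)$ variable. It is sub-Gaussian with parameter equal to its variance $|w_i|^2+\tau^2$.

Let $s_i$ be the mean of the squares of these estimates. By Bernstein's inequality there is an absolute constant $c_0>0$ such that, outside an event of probability at most $2k\exp(-c_0k^{1/4})$,

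$$\frac12\le\frac{s_i}{|w_i|^2+\tau^2}\le\frac32\quad\text{for all }i.\tag{6.1}$$

Select the blocks with $s_i>3\tau^2$, keeping only the first $\lfloor\tau^{-r}\rfloor$ if there are more. Estimate each entry of each selected block from $hk^{5/4}$ new readings, and estimate the other blocks by 0. Since $\tau^{-r}\le k^{1/4}$, this takes at most $hk^{5/2}$ readings.

The error in a selected block is $N(0,\tau^2I/k)$. The selected blocks therefore contribute at most $C\tau^{q-r}$ to $E\|\hat w-w\|_q^q$. If (6.1) holds, every block with $s_i>3\tau^2$ has $|w_i|>\tau$. There are at most $\tau^{-r}$ such blocks, so none is discarded. The other blocks then have $|w_i|^2\le5\tau^2$, and the sum of $|w_i|^q$ over them is at most $(\sqrt5\,\tau)^{q-r}$. If (6.1) fails, the sum over the unselected blocks is at most 1. Hence $E\|\hat w-w\|_q^q\le C\tau^{q-r}$, and (a) follows from Jensen's inequality.

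(b) Read each of the $k^2$ entries $\lfloor N/k^2\rfloor$ times, and use $\|w\|_q\le\|w\|_2$.

(c) The expected number of readings of each block does not depend on $w$. For some block $i$ it is at most $hk^2/4$. Let $w_i$ have independent random entries $\pm ck^{-1/2}$, and let the other blocks vanish.

Changing the $l$th sign changes the law of $(\chi,\mathbf d)$ by a Kullback–Leibler divergence of at most $(2/hk)E\sum v_l^2$, the sum being over the readings of block $i$. The average of these bounds over $l$ is at most $\frac12$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac12$. As in Assouad's lemma, any estimate of the signs therefore has an expected proportion of errors of at least $\frac14$.

Estimate the signs by choosing the candidate $Tw'$ nearest to $\hat y$. If a proportion $H$ of them is wrong, then

$$2cH^{1/2}\le\|Tw'-Tw\|\le2\|\hat y-Tw\| .$$

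Thus the truncated loss is at least $c^2H$, and its average over the candidates is at least $c^2/4$. □

We use the following standard results. By the Maurey–Pisier theorem [18], an infinite-dimensional Banach space $X$ contains almost isometric copies of $\ell_q^N$ for all $N$, both when $q=q(X)$ and when $q$ is the supremum of the types of $X$. By Dvoretzky's theorem (see [7]), the same is true for $q=2$, and $\ell_q^M$ contains an almost isometric copy of $\ell_2^k$ for large $M$. Hence, for each of these values of $q$ that is finite, $X$ contains $(Y_k,\|\cdot\|_q)$ with distortion at most 2. If $q(X)=\infty$, then $X$ contains every finite-dimensional space with distortion at most 2.

We also need to turn functionals into an operator. Given $\ell_1,\ell_2,\ldots\in W^*$ with $\|\ell_i\|\to0$, let $t_i$ be the tent function of height 1 on $[2^{-i},2^{1-i}]$, and put

$$\mathscr Ku(x)=\sum_it_i(x)\ell_i(u).\tag{6.2}$$

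This operator is compact, and its point values are exactly the numbers $t\ell_i(u)$ with $0\le t\le1$.

*Proof of Theorem 2.4*(a). Let $q=q(G)$ and $r'=q(W^*)$, replacing an infinite value by 4, and let $r$ be conjugate to $r'$. Then $r\le2\le q$ and $r<q$. Put $k_j=16^j$, and choose $T_j:Y_{k_j}\to G$ with $\|w\|_q\le\|T_jw\|\le2\|w\|_q$.

Next choose maps $R_j:Y_{k_j}\to W^*$ with $\frac12\|z\|_{r'}\le\|R_jz\|\le\|z\|_{r'}$, by induction. After choosing $R_j$, fix finitely many unit functionals on $W^*$ that norm the sum of the first $j$ ranges within a factor 2. Take all later ranges inside their common null space. This is possible because a subspace of finite codimension has the same cotypes as $W^*$. Each partial sum of $\sum_{i\le l}R_iz_i$ then has at most twice the norm of the whole sum, and so

$$\|z_j\|_{r'}\le8\Big\|\sum_{i\le l}R_iz_i\Big\|,\qquad j\le l .$$

Define $P_j:W\to Y_{k_j}$ by $z^TP_ju=(R_jz)(u)$, so that $\|P_ju\|_r\le\|u\|$. By Helly's theorem, a functional of norm less than 1 on a finite-dimensional subspace of $W^*$ is evaluation at a point of the unit ball of $W$. Hence, if $\|w\|_r\le\frac19$ and $l\ge j$, there is $u_l\in W$ with

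$$\|u_l\|\le1,\qquad P_ju_l=w,\qquad P_iu_l=0\quad(i\le l,\ i\ne j).\tag{6.3}$$

Fix any $a>0$ and a large integer $b$. Put

$$S=\sum_jk_j^{-a}T_jP_j,\qquad h_j=k_j^b .$$

The operator $S$ is compact. Define $\mathscr K$ by (6.2) from all the functionals $\sigma h_j^{-1/2}v^T(P_ju)_i$, with $v\in V_{k_j}$ and $i\le k_j$. An observation is then a reading of one of the vectors $P_ju$.

For the lower bound, take a nonsequential method with $n$ observations, and let $j$ be the least index with $h_jk_j^3\ge4n$. Apply the method to data in which only level $j$ contributes to $f$, so that all other observations are readings with $t=0$. Lemma 6.1(c), with $c=\frac19$, gives $w$ for which the truncated loss in estimating $k_j^{-a}T_jw$ has expectation at least $k_j^{-2a}/324$.

Now take $u_l$ from (6.3) and let $l\to\infty$. Then $Su_l\to k_j^{-a}T_jw$, and the contribution of the other levels to $\mathscr Ku_l$ tends to 0 uniformly. The law of $(\chi,\mathbf d)$ therefore converges in total variation, and the expectation of the truncated loss converges. Hence

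$$e_n^{\rm non}\ge k_j^{-2a}/324\gtrsim n^{-\beta_0},\qquad\beta_0=\frac{2a}{b+3}.$$

For the upper bound, let $n$ be large and $N=\lfloor n/(2\log_2n)\rfloor$. Allot $N$ observations to each level with $2k_j^{b+5/2}\le N$. There are at most $\log_2n$ such levels, so this uses at most $n/2$ observations. At each of them, use the better of the methods of Lemma 6.1(a) and (b). If $b+4\ge2a$, the expected squared error in $k_j^{-a}T_jP_ju$ is at most

$$C\min\{k_j^{-2a-\delta},\,k_j^{b+4-2a}/N\}\le CN^{-(2a+\delta)/(b+4+\delta)}.$$

Estimate the remaining levels by 0. Their sum has squared norm at most $CN^{-2a/(b+5/2)}$.

Choose $b$ so large that also $\delta(b+3)>2a(1+\delta)$. Then both $(2a+\delta)/(b+4+\delta)$ and $2a/(b+5/2)$ exceed $\beta_0$. Summing over the levels and replacing $N$ by $n$ costs only a power of $\log n$. This proves (2.1). The first stages at all levels can be carried out together, so two stages suffice. □

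*Proof of Theorem 2.4*(b). The integrals $\psi_1,\psi_2,\dots$ of the Haar functions form an orthonormal basis of $W$. A generation of $D$ of them has disjoint supports, and on its span

$$\Big\|\sum c_i\psi_i\Big\|_{L^q}\approx D^{-1/2-1/q}\|c\|_{\ell_q}.$$

Fix an integer $\nu\ge q$. For $k=k_j$, take the generation with $D=kM$, where $M=k^\nu$, and divide it into $k$ groups of $M$ functions. By [7], $\mathbb R^M$ has a subspace of dimension proportional to $M^{2/q}$ on which $\|c\|_{\ell_q}\approx M^{1/q-1/2}|c|$, with constants depending only on $q$. Since $M^{2/q}\ge k^2$, there is such a subspace of dimension $k$, after adjusting the constants for small $k$. Take one copy in each group.

This gives mutually orthogonal subspaces of $W$, isometric to $(Y_{k_j},\|\cdot\|_2)$, on which

$$\|w\|_{L^q}\approx k_j^{-a}\|w\|_q,\qquad a=\nu+\tfrac12+\tfrac1q .$$

Let $P_j$ be the orthogonal projections onto them, and let $P_0=I-\sum_{j\ge1}P_j$. Define $\mathscr K$ as in part (a), with $r=2$ and with the additional functionals $\sigma i^{-1}(P_0u,\psi_i)_W$. These vanish on the range of each $P_j$ with $j\ge1$, so the lower bound of part (a) holds as before. The upper bound of part (a) applies to $u-P_0u$.

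Use the other $n/2$ observations to estimate the first $D$ coefficients of $P_0u$, where $D\approx n^{1/5}$ is a power of 2. The expected squared error of this partial sum in $W$, and hence in the maximum norm, is $O(D^4/n)$. The remainder of the series vanishes at the points $i/D$ and has norm at most 1 in $W$, so its squared maximum norm is at most $1/D$. Thus $P_0u$ is estimated with error $O(n^{-1/5})$. It remains to take $b$ so large that $\beta_0<\frac15$. □

*Proof of Theorem 2.4*(c). Let $r<2$ be the supremum of the types of $W$, and let $q=2$. Fix $k\ge256$. Then $W$ contains a copy $F$ of $(Y_k,\|\cdot\|_r)$, and there is $T:Y_k\to G$ with $\|w\|_2\le\|Tw\|\le2\|w\|_2$.

Take finitely many unit functionals that norm $F$ within a factor 2, and factor out their common null space. Operators on this quotient define operators on $W$, and the image of the unit ball lies between the open and closed unit balls of the quotient. So we may assume that $W$ is finite-dimensional and contains $F$ with distortion at most 4.

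Let $P$ be a projection onto $F$, and put $S=TP$. Define $\mathscr K$ by (6.2) from the functionals $\sigma h^{-1/2}v^T(Pu)_i$ together with a fixed basis of the annihilator of $F$. Let $n=hk^3/4$. Applying Lemma 6.1(c) to solutions in $F$ shows that $e_n^{\rm non}$ is bounded below by a positive absolute constant.

Now let $h\to\infty$. Half of the observations, spent on the annihilator, determine $(I-P)u$ with an error tending to 0 in probability, uniformly in $u$. By minimizing over a fine finite net of the unit ball, we can therefore find $u_0$ in the ball such that $\|(I-P)(u-u_0)\|\le1$ with probability tending to 1. On this event $\|P(u-u_0)\|\le3$.

Subtract the known contribution of $u_0$ from the subsequent readings. Divide them by an absolute constant, so that $P(u-u_0)$ is scaled into the unit ball of $\|\cdot\|_r$, and add independent noise to restore the variance. The method of Lemma 6.1(a) needs $2hk^{5/2}\le n/2$ readings, and on the above event it estimates $S(u-u_0)$ with conditional expected squared error at most $Ck^{-\delta}$. Off that event the conditional expected squared error is bounded independently of $h$, since the unselected blocks are bounded and the noise in the selected blocks is unchanged. Hence $e_n^{\rm seq}\le2Ck^{-\delta}$ for large $h$. Since $k$ can be arbitrarily large, the ratio $e_n^{\rm non}/e_n^{\rm seq}$ is unbounded. □

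---

1. J. BATSON, D. A. SPIELMAN & N. SRIVASTAVA, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, v. 41, 2012, pp. 1704–1721.

2. R. CASTRO, R. WILLETT & R. NOWAK, "Faster rates in regression via active learning," in *Advances in Neural Information Processing Systems* 18, 2005.

3. A. CHKIFA, M. DOLBEAULT, D. KRIEG & M. ULLRICH, "Constructive discretization and approximation in reproducing kernel Hilbert spaces," arXiv:2602.18719, 2026.

4. J. DIESTEL, H. JARCHOW & A. TONGE, *Absolutely Summing Operators*, Cambridge Univ. Press, Cambridge, 1995.

5. S. EFROMOVICH, "Optimal sequential design in a controlled non-parametric regression," *Scand. J. Statist.*, v. 35, 2008, pp. 266–285.

6. K. FAN, "Minimax theorems," *Proc. Nat. Acad. Sci. U.S.A.*, v. 39, 1953, pp. 42–47.

7. T. FIGIEL, J. LINDENSTRAUSS & V. D. MILMAN, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, v. 139, 1977, pp. 53–94.

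8. S. HEINRICH, "Lower bounds for the complexity of Monte Carlo function approximation," *J. Complexity*, v. 8, 1992, pp. 277–300.

9. S. HEINRICH, "Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case," *J. Complexity*, v. 81, 2024, 101821.

10. S. HEINRICH, "Randomized complexity of vector-valued approximation," in *Monte Carlo and Quasi-Monte Carlo Methods* (MCQMC 2022), Springer, Cham, 2024.

11. A. JUDITSKY & A. NEMIROVSKI, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, v. 46, 2018, pp. 1603–1629.

12. J. B. KADANE, G. W. WASILKOWSKI & H. WOŹNIAKOWSKI, "On adaption with noisy information," *J. Complexity*, v. 4, 1988, pp. 257–276.

13. J. KIEFER & J. WOLFOWITZ, "Optimum designs in regression problems," *Ann. Math. Statist.*, v. 30, 1959, pp. 271–294.

14. D. KRIEG, E. NOVAK & M. ULLRICH, "On the power of adaption and randomization," *Forum Math. Sigma*, v. 13, 2025.

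15. M. A. LUKAS, "Convergence rates for regularized solutions," *Math. Comp.*, v. 51, 1988, pp. 107–131.

16. P. MATHÉ, "A minimax principle for the optimal error of Monte Carlo methods," *Constr. Approx.*, v. 9, 1993, pp. 23–39.

17. B. MAUREY, "Un théorème de prolongement," *C. R. Acad. Sci. Paris Sér. A*, v. 279, 1974, pp. 329–332.

18. B. MAUREY & G. PISIER, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Math.*, v. 58, 1976, pp. 45–90.

19. E. NOVAK, "Optimal linear randomized methods for linear operators in Hilbert spaces," *J. Complexity*, v. 8, 1992, pp. 22–36.

20. E. NOVAK, "On the power of adaption," *J. Complexity*, v. 12, 1996, pp. 199–237.

21. M. S. PINSKER, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems Inform. Transmission*, v. 16, 1980, pp. 120–133.

22. L. PLASKOTA, "Worst case complexity of problems with random information noise," *J. Complexity*, v. 12, 1996, pp. 416–439.

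23. N. TOMCZAK-JAEGERMANN, "Computing 2-summing norm with few vectors," *Ark. Mat.*, v. 17, 1979, pp. 273–277.

24. G. WAHBA, "Practical approximate solutions to linear operator equations when the data are noisy," *SIAM J. Numer. Anal.*, v. 14, 1977, pp. 651–667.

25. G. WAHBA, *Spline Models for Observational Data*, SIAM, Philadelphia, 1990.
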